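# Correction of many errors by one linear discriminant: a characterisation of essentially high-dimensional distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear corrector of an AI system has to cut the observed errors off from the correctly processed data by a hyperplane. For Gaussian data in dimension $n$, this can be done for one error among exponentially many points. It can also be done for every group of $k$ errors among $M$ points when $k\ln(eM/k)$ is a small fraction of $n$. Gorban, Golubkov, Grechuk, Mirkes and Tyukin, following Donoho and Tanner, asked which distributions share these separability properties. The known criteria are either sufficient only, or concern the separation of a single point.

We give a necessary and sufficient condition, with no assumptions on density, moments or support. A distribution solves *every* convex separation task as reliably as a Gaussian distribution of proportional dimension if and only if *one* random error admits a corrector with subgaussian response to the other data. This is equivalent to a small-ball condition on two independent points. It is also equivalent to the existence of such correctors in the form of Fisher's discriminants with a fixed dictionary of centres. For bounded data we prove a dimension-free theorem, which covers independent SmAC samples and randomly perturbed data. Finally, every distribution whose exponentially large samples are separable with a two-sided threshold splits into essentially high-dimensional clusters.

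## 1. Introduction

### 1.1. Correctors of one error and of many errors

A corrector is a small classifier attached to a legacy AI system. It recognises the inputs on which the system fails and should stay silent on the others. Stochastic separation theorems explain why one linear inequality is often enough for this purpose [1].

Most of these theorems separate one point from a sample. Gaussian samples allow much more. Donoho and Tanner [2, 3] showed that pairs, triples and all groups of up to about $n/\ln(M/n)$ points span faces of the convex hull. A single neuron can therefore correct any such group of errors. These facts are instances of a general law: Gaussian points solve a separation problem when the squared Gaussian width of its set of obstructions is smaller than the dimension [4, 5].

### 1.2. What is an essentially high-dimensional distribution?

Donoho and Tanner asked which ensembles display these effects. Gorban et al. [1] put the question as follows: characterise the *essentially high-dimensional* distributions, whose linear separability properties are those of the standard high-dimensional examples. They proved single-point theorems for two classes, log-concave distributions and distributions with SMeared Absolute Continuity (SmAC).

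We take the question literally. A distribution in $\mathbb R^n$ is called essentially high-dimensional if, on every separation task, it is at least as successful as the Gaussian distribution in dimension $\delta n$, up to an exponentially small error (Definition 2).

Our main result is that one task decides all the others. Suppose that, apart from exponentially rare exceptions, a random point admits an affine function which is of order $\sqrt n$ at this point and subgaussian on the data. Then the distribution is essentially high-dimensional, and conversely.

The subgaussian requirement cannot be dropped. There are distributions with exponentially large Fisher-separable samples in which a positive fraction of *pairs* cannot be cut off by any hyperplane (Example 1).

### 1.3. The contents of this paper

Sec. 2 contains the definitions and the known results that we use. Sec. 3 develops three tools. The characterisation (Theorem 1) and its consequence for groups of errors are proved in Sec. 4. In Sec. 5 we show that the correctors can always be chosen as Fisher's discriminants (Theorem 2). In Sec. 6 the criterion is applied to log-concave and product distributions.

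In Sec. 7 we prove that, for bounded data, the probability that two points are close controls the separability of large groups, whatever the dimension of the data space (Theorem 3). Sec. 8 contains the inverse theorem on clusters (Theorem 4).

### 1.4. Historical context

Convex position of exponentially many random points in a ball goes back to Bárány and Füredi [6]. Fisher separability was studied in [1, 7, 8]. The closest earlier result is due to Grechuk, Gorban, Mirkes and Tyukin [9]. They prove that single points are separable from exponentially large samples exactly when the mean half-space depth is exponentially small, and that this holds for all log-concave distributions. By Example 1, their criterion does not control two errors.

For groups of points and general cones, there are several sufficient conditions. Exact Gaussian thresholds hold for independent coordinates [10, 11]. Mendelson's small-ball method [12] needs weak moment assumptions, but it requires the rows of the data matrix to be independent, whereas data points are its columns. For independent columns, Adamczak et al. [13] obtained neighbourliness of order $n/\ln^2(M/n)$ in the log-concave case. Plan and Vershynin [14] treated arbitrary cones for subgaussian columns of fixed length. Random perturbations of a fixed matrix were studied in [15].

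Several ideas below are borrowed. The application of Hölder's inequality to characteristic functions follows Ball [16]. The use of sharp Fourier inequalities to spread out sums is in the spirit of Lieb's proof of the entropy power inequality [17]. The polynomial power argument in Lemma 3 is a variant of Barvinok's [18]. The volume estimate in Corollary 2 is that of Letwin and Mikulincer [19].

## 2. Separation tasks in high dimension: preliminaries

We write $(x,y)$ and $|x|$ for the Euclidean inner product and norm, $|x|_1$ for the $\ell_1$ norm, and $\mathbb B_n$ for the unit ball. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $K^\circ$ is the polar of $K$. The least number of translates of $L$ covering $K$ is $\mathcal N(K,L)$.

The standard Gaussian measure is $\gamma_n$, and $g$ is a standard Gaussian vector. The Gaussian width of $T$ is $\omega(T)=\mathbb E\sup_{\beta\in T}(g,\beta)$, with $\omega(\emptyset)=0$. An independent copy of $x$ is denoted by $x'$. The letters $c,C$ denote positive universal constants, which may change from line to line.

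**Definition 1.** A *separation task* for $M$ points is a non-empty open convex cone $\mathcal K\subset\mathbb R^M$. Points $x_1,\dots,x_M$ *solve* it if $(\ell(x_1),\dots,\ell(x_M))\in\mathcal K$ for some affine function $\ell$. We write $p(\mu,\mathcal K)$ for the probability that an i.i.d. sample from $\mu$ solves $\mathcal K$.

An open orthant prescribes a division of the sample into two classes. The cone $\{a:\max_{j>1}|a_j|<\alpha a_1\}$ asks for separation of the first point with threshold $\alpha$. Put
$$\Sigma_M=\Big\{\beta\in\mathbb S^{M-1}:\sum\beta_i=0\Big\},\qquad T(\mathcal K)=\{\beta\in\Sigma_M:(\beta,a)\ge0\ \text{for all }a\in\mathcal K\}.$$
By the Hahn–Banach theorem,
$$x_1,\dots,x_M\text{ do not solve }\mathcal K\iff\sum\beta_ix_i=0\ \text{ for some }\beta\in T(\mathcal K).\tag{1}$$

**Definition 2.** A family of Borel probability measures $\mu_n$ on $\mathbb R^n$ is *essentially high-dimensional* if there is $\delta>0$ such that, for all large $n$, all $M\le e^{\delta n}$ and all tasks $\mathcal K\subset\mathbb R^M$,
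$$p(\mu_n,\mathcal K)\ge p(\gamma_{\lceil\delta n\rceil},\mathcal K)-e^{-\delta n}.$$

This property is invariant under invertible affine maps, so it does not depend on centring or whitening.

**Definition 3.** An affine function $\ell$ is *$d$-quiet* for $\mu$ if $\mu(|\ell|\ge t)\le2e^{-t^2}$ for $0\le t\le\sqrt d$.

Since $\min\{1,3e^{-4t^2}\}\le2e^{-t^2}$,
$$\mu(|\ell|\ge t)\le3e^{-t^2}\ \text{ for }0\le t\le\sqrt d\quad\Longrightarrow\quad\ell/2\text{ is }(d/4)\text{-quiet}.\tag{2}$$

Groups of errors are handled by a set familiar from compressed sensing,
$$T_k=\{\beta\in\mathbb S^{M-1}:|\beta|_1\le2\sqrt k\},\qquad1\le k\le M.$$

**Lemma 1.** *Suppose that $\|\sum\beta_ix_i\|\ge b>0$ for all $\beta\in T_k$. Then, whenever $1\le|S|\le k$, the affine hull of $\{x_i:i\in S\}$ is at distance at least $b/\sqrt k$ from the convex hull of the other points. In particular, some affine function vanishes on the points of $S$ and is negative on all the others.*

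*Proof.* A difference of points of the two hulls has the form $\sum\beta_ix_i$, where $\sum_S\beta_i=1$ and $|\beta_{S^c}|_1=1$. Hence $|\beta|_1\le2|\beta_S|_1\le2\sqrt k|\beta|$ and $|\beta|\ge1/\sqrt k$. This gives the distance. A functional strictly separating the two hulls is bounded on one side on the affine hull, and is therefore constant there. ∎

A sample with the last property is called *$k$-neighbourly*.

We use the following known results.

**(F1)** *Sudakov's inequality* [20]. Every bounded set $T$ contains a Euclidean $\eta$-net of size at most $\exp(C\omega(T)^2/\eta^2)$.

**(F2)** *Talagrand's comparison inequality* (see [20] or [14, Theorem 4.2]). Let $\xi_i$ be independent and centred, with $\mathbb Ee^{\xi_i^2}\le2$, and let $0\in V\subset\eta\mathbb B_M$. For $u\ge1$, with probability at least $1-e^{-u^2}$,
$$\sup_{v\in V}\sum v_i\xi_i\le C(\omega(V)+u\eta).$$

**(F3)** *Pisier's regular form of Milman's ellipsoid theorem* [21, Ch. 7]. There is a universal $C_0\ge1$ such that every symmetric convex body $K\subset\mathbb R^n$ satisfies, after a linear change of coordinates,
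$$\max\{\mathcal N(K,t\mathbb B_n),\ \mathcal N(\mathbb B_n,tK),\ \mathcal N(\mathbb B_n,tK^\circ)\}\le e^{C_0n/t}\quad\text{for all }t\ge1.$$
We call such coordinates *regular* for $K$.

**(F4)** *Beckner's inequality* [22]. For $1<p\le2$ and $1/p+1/q=1$, Gaussian densities maximise $\|\hat f\|_q/\|f\|_p$.

**(F5)** *The Vapnik–Chervonenkis bound* [20]. With probability at least $3/4$, an i.i.d. sample $Y=(y_1,\dots,y_N)$ from $\mu$ is *representative*, meaning that for all affine $\ell$ and all $t$,
$$\mu(|\ell|\ge t)\le N^{-1}\#\{j:|\ell(y_j)|\ge t\}+C\sqrt{n/N}.$$

**(F6)** *The Gaussian phase transition* [5]. If $\omega(T(\mathcal K))^2\ge2m$, then $p(\gamma_m,\mathcal K)\le4e^{-cm}$. In view of (1), this is the approximate kinematic formula for a random subspace of codimension $m$ in the hyperplane $\sum\beta_i=0$.

One construction will be used twice. Given a sample $Y$, a norm on $\mathbb R^N$ and $s>0$, let
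$$G(Y)=\{x:\ \ell(x)>s\text{ and }\|(\ell(y_1),\dots,\ell(y_N))\|<1\text{ for some affine }\ell\}.\tag{3}$$
Both inequalities are strict, so $\ell$ may be taken with rational coefficients. Choosing the first such function in a fixed enumeration gives a Borel rule $x\mapsto\ell_x$ on the open set $G(Y)$.

## 3. Small balls, cones and truncation

### 3.1. Small balls for weighted sums

Exponentially small ball probabilities survive normalised summation. The constants depend neither on the dimension nor on the number of terms.

**Lemma 2.** *Let $x_1,\dots,x_M$ be independent in $\mathbb R^m$, and let $\mathbf P(|x_i-x_i'|\le\rho)\le e^{-d}$ for all $i$, where $\rho,d>0$. Then, for all $\beta\in\mathbb S^{M-1}$ and $z\in\mathbb R^m$,*
$$\mathbf P\Big(\Big|\sum\beta_ix_i-z\Big|\le\rho/4\Big)\le2e^{-d/4}.$$

*Proof.* Rescale so that $\rho^2=8d$. Let $x$ be one of the vectors and $\varphi$ its characteristic function. Put $\kappa=\mathbb Ee^{-|x-x'|^2/8}$, so that $\kappa\le\min\{1,2e^{-d}\}$. We claim that
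$$\mathbb E|\varphi(g/\sqrt q)|^q\le\sqrt\kappa\qquad\text{for all }q\ge1.\tag{4}$$

For $q\le2$, Jensen's inequality bounds the left side by
$$\big(\mathbb E|\varphi(g/\sqrt q)|^2\big)^{q/2}=\big(\mathbb Ee^{-|x-x'|^2/(2q)}\big)^{q/2}\le\sqrt\kappa.$$

Let $q>2$ and $p=q/(q-1)$. Let $h$ be the standard Gaussian density and $f(y)=\mathbb Eh(y-x)$. By (F4), the left side of (4) equals
$$\|\hat f\|_q^q/\|\hat h\|_q^q\le(\|f\|_p/\|h\|_p)^q.$$
The random function $u(y)=h(y-x)^p/\|h\|_p^p$ is a Gaussian density with mean $x$ and covariance $I/p$. Apply Hölder's inequality first in $x$ and then in $y$:
$$\frac{\|f\|_p^p}{\|h\|_p^p}=\int(\mathbb Eu^{1/p})^p\le\int(\mathbb Eu)^{2-p}(\mathbb E\sqrt u)^{2(p-1)}\le\Big(\int(\mathbb E\sqrt u)^2\Big)^{p-1}.$$
The last integral equals $\mathbb Ee^{-p|x-x'|^2/8}\le\kappa$. Since $(p-1)q/p=1$, this proves (4).

Now let $Z=\sum\beta_ix_i$, omitting zero coefficients. Hölder's inequality with exponents $\beta_i^{-2}$ and (4) give
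$$\mathbb Ee^{-|Z-z|^2/2}\le\mathbb E\prod_i|\varphi_i(\beta_ig)|\le\sqrt2\,e^{-d/2}.$$
Markov's inequality completes the proof, because $(\rho/4)^2/2=d/4$. ∎

**Proposition 1.** *Let $0<\delta\le1$, $s>0$ and $t=32C_0/\delta$. Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with unit ball $K$, and suppose that $\mathbf P(\|x-x'\|\le s)\le e^{-\delta n}$. Then:*

*(i) in regular coordinates for $K$, every Euclidean ball of radius $s/(2t)$ has probability at most $e^{-\delta n/4}$;*

*(ii) for independent copies $x_i$ of $x$ and every unit vector $\beta$,*
$$\mathbf P\Big(\Big\|\sum\beta_ix_i\Big\|\le s/(8t^2)\Big)\le2e^{-\delta n/32}.$$

*Proof.* Each translate of $(s/2)K$ has probability at most $e^{-\delta n/2}$. By (F3), a ball of radius $s/(2t)$ is covered by $e^{\delta n/32}$ such translates. This gives (i).

By (i) and Lemma 2, the sum lies in a given ball of radius $s/(8t)$ with probability at most $2e^{-\delta n/16}$. By (F3), $e^{\delta n/32}$ of these balls cover $(s/(8t^2))K$. ∎

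### 3.2. From one sum to a cone of sums

**Proposition 2.** *There is a universal $c_0>0$ with the following property. Let $0<\rho,\theta\le1$. Let $y_1,\dots,y_M$ be independent vectors in $(\mathbb R^m,\|\cdot\|)$ such that*
$$\frac1M\sum_i\mathbb Ee^{(w,y_i)^2}\le2\quad\text{whenever }\|w\|_*\le1,\tag{5}$$
$$\mathbf P\Big(\Big\|\sum\beta_iy_i\Big\|\le\rho\sqrt m\Big)\le2e^{-\theta m}\quad\text{whenever }|\beta|=1.\tag{6}$$
*Assume one of the following:*

*(a) the $y_i$ are identically distributed, $T\subset\Sigma_M$ is closed, and $\omega(T)^2\le c_0\rho^2\theta m$;*

*(b) $T=T_k$ and $k\ln(eM/k)\le c_0\rho^2\theta m$.*

*Then, with probability at least $1-3e^{-\theta m/2}$, we have $\|\sum\beta_iy_i\|>\rho\sqrt m/2$ for all $\beta\in T$.*

*Proof.* We begin with an estimate for case (b). Let $\xi_i$ be independent with $M^{-1}\sum\mathbb Ee^{\xi_i^2}\le2$. Put $\tau=\sqrt{2\ln(eM/k)}$ and $Q=\sum\xi_i^2\mathbf 1_{\{|\xi_i|>\tau\}}$. Then
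$$\sum v_i\xi_i\le\tau|v|_1+|v|\sqrt Q,\qquad\mathbb Ee^{Q/2}\le\prod_i\big(1+e^{-\tau^2/2}\mathbb Ee^{\xi_i^2}\big)\le e^k.\tag{7}$$
In particular $\mathbb EQ\le2k$. The choice $\xi_i=g_i/2$ gives $\omega(T_k)^2\le Ck\ln(eM/k)$.

Put $\eta=c_1\rho$. We take $c_1$ small, and then $c_0$ small in terms of $c_1$. In both cases (F1) gives an $\eta$-net of $T$ with at most $e^{\theta m/2}$ points. By (6), with probability at least $1-2e^{-\theta m/2}$ all points of the net satisfy $\|\sum\beta_iy_i\|>\rho\sqrt m$.

Let $V=(T-T)\cap\eta\mathbb B_M$. It remains to show that $\sup_V\|\sum v_iy_i\|\le\rho\sqrt m/2$ with probability at least $1-e^{-m}$. The dual unit ball has a $1/2$-net, in its own norm, of size at most $5^m$. We have $\|z\|\le2\max_w(w,z)$, with the maximum over this net. Since $5^me^{-3m}\le e^{-m}$, it suffices to prove, for fixed $\|w\|_*\le1$ and $\xi_i=(w,y_i)$, that
$$\mathbf P\Big(\sup_{v\in V}\sum v_i\xi_i>\rho\sqrt m/4\Big)\le e^{-3m}.\tag{8}$$

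In case (a), $\sum v_i=0$ on $V$, so the $\xi_i$ may be centred. The centred variables satisfy $\mathbb Ee^{(\xi_i-\mathbb E\xi_i)^2/4}\le2$, and $\omega(V)\le2\omega(T)$. By (F2), the supremum is at most $C(\omega(T)+\eta\sqrt m)$ with probability at least $1-e^{-3m}$.

In case (b), $|v|_1\le4\sqrt k$ on $V$, and $k\le m$. By (7), $Q\le8m$ with probability at least $1-e^{-3m}$. The supremum is then at most $4\tau\sqrt k+\eta\sqrt{8m}$.

Both bounds imply (8) when $c_1$ and $c_0$ are small. ∎

### 3.3. Removal of the tails

Definition 3 says nothing about values above $\sqrt d$. The next lemma controls these values for all correctors at once, by deleting one set of exponentially small measure.

**Lemma 3.** *For every $0<\delta\le1$ there is $R\ge1$ such that the following holds for large $n$. Let $\mu(G)\ge1-e^{-\delta n}$. Let $x\mapsto\ell_x$ be a Borel family of affine functions on $\mathbb R^n$ with $\mu(|\ell_x|\ge1)\le2e^{-\delta n}$ for $x\in G$. Then there is a bounded Borel set $\Omega\subset G$ such that*
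$$\mu(\Omega)\ge1-e^{-\delta n/5}\qquad\text{and}\qquad|\ell_x(y)|\le R\ \text{ for all }x,y\in\Omega.$$

*Proof.* Choose $\theta=\theta(\delta)>0$ so small that, for $k=\lceil\theta n\rceil$ and large $n$, the space of polynomials of degree at most $k$ has dimension
$$D=\binom{n+k}k\le e^{\delta n/4}.$$
Put $R=e^{\delta/(4\theta)}$, so that $D^{1/k}\le R$. Draw $N=\lceil e^{\delta n/2}\rceil$ independent points $y_j$ from $\mu$, and define
$$\Omega_1=\{y:|\ell(y)|\le R\max_j|\ell(y_j)|\text{ for all affine }\ell\},\qquad\Omega_2=\{x\in G:\max_j|\ell_x(y_j)|<1\}.$$
The set $\Omega_1$ is closed and bounded. The union bound gives $\mathbb E\mu(\Omega_2^c)\le(2N+1)e^{-\delta n}$.

Consider any $N+1$ points and their evaluation functionals on the space of polynomials. Among these functionals, choose a basis of their span whose determinant has maximal absolute value. It has at most $D$ elements. By Cramer's rule, every other evaluation is a combination of them with coefficients in $[-1,1]$.

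Apply this to the polynomial $\ell^k$. It follows that all but at most $D$ of the points have the following property: for every affine $\ell$, the value of $|\ell|$ at that point is at most $R$ times its maximum over the other $N$ points. By exchangeability, $\mathbb E\mu(\Omega_1^c)\le D/(N+1)\le e^{-\delta n/4}$.

For large $n$, some realisation of $\Omega=\Omega_1\cap\Omega_2$ therefore has the required measure. The bound on $|\ell_x(y)|$ follows from the definitions. ∎

## 4. General stochastic separation theorem

**Theorem 1.** *Let $\mu_n$ be arbitrary Borel probability measures on $\mathbb R^n$. The following conditions are equivalent. Each of (B), (C) and (D) is required to hold for some $\delta>0$ and all large $n$.*

**(A)** *The family $(\mu_n)$ is essentially high-dimensional.*

**(B)** *(One error has a quiet corrector.) There are a Borel set $G$ with $\mu_n(G)\ge1-e^{-\delta n}$ and a Borel rule $x\mapsto\ell_x$ such that, for every $x\in G$, the function $\ell_x$ is $\delta n$-quiet and $\ell_x(x)\ge\sqrt{\delta n}$.*

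**(C)** *(Two-point condition.) There are a Borel set $\Omega$ with $\mu_n(\Omega)\ge1-e^{-\delta n}$ and a norm on $\mathbb R^n$ such that independent points $x,x'$ from $\mu_n(\,\cdot\mid\Omega)$ satisfy*
$$\mathbb Ee^{(w,x-x')^2}\le2\ \text{ whenever }\|w\|_*\le1,\qquad\mathbf P(\|x-x'\|\le\delta\sqrt n)\le e^{-\delta n}.$$

**(D)** *(Escape from all cones, convex or not.) For every $M\le e^{\delta n}$ and every closed $T\subset\Sigma_M$ with $\omega(T)^2\le\delta n$, an i.i.d. sample from $\mu_n$ satisfies*
$$\mathbf P\Big(\sum\beta_ix_i=0\text{ for some }\beta\in T\Big)\le e^{-\delta n}.$$

*The constant in each condition depends only on the constant in any other.*

*Proof.* Every condition persists when $\delta$ decreases. We assume throughout that $\delta\le1$ and that $n$ is large, and we write $\mu=\mu_n$.

**(A) ⇒ (B).** Put $m=\lceil\delta n\rceil$, $N=\lfloor e^{\delta n}\rfloor-1$ and $s=\sqrt m/6$. On $\mathbb R^N$ use the norm
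$$\|a\|_\psi=\inf\Big\{t>0:\frac1N\sum_je^{a_j^2/t^2}\le2\Big\}.$$
Consider the task $\mathcal K=\{(a_0,a):a_0>s\|a\|_\psi\}$ for points $x,y_1,\dots,y_N$.

For Gaussian points in $\mathbb R^m$, take $\ell=(x,\cdot)/|x|$. Then $\ell(x)>\sqrt m/2$ with probability at least $1-e^{-cm}$. The values $\ell(y_j)$ are independent and standard normal. Chebyshev's inequality for $N^{-1}\sum e^{\ell(y_j)^2/9}$ shows that $\|(\ell(y_j))_j\|_\psi\le3$ with probability at least $1-C/N$. Hence (A) gives $p(\mu,\mathcal K)\ge1-e^{-\delta_1n}$ for some $\delta_1=\delta_1(\delta)>0$.

The task is solved exactly when $x$ lies in the set $G(Y)$ of (3). By Markov's inequality and (F5), there is a representative sample $Y$ with $\mu(G(Y))\ge1-2e^{-\delta_1n}$. Its rule satisfies $\ell_x(x)>s$ and
$$\mu(|\ell_x|\ge t)\le2e^{-t^2}+C\sqrt{n/N}\le3e^{-t^2}\qquad\text{for }0\le t\le\sqrt{\delta n/3}.$$
By (2), the rule $\ell_x/2$ satisfies (B) with a smaller constant.

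**(B) ⇒ (C).** Put $d=\delta n$ and apply Lemma 3 to $\ell_x/\sqrt d$. Let $\nu=\mu(\,\cdot\mid\Omega)$, so that $\nu\le2\mu$. For $x\in\Omega$, the function $\ell_x$ is $d$-quiet and is bounded by $R\sqrt d$ on $\Omega$. Therefore
$$\nu(|\ell_x|\ge t)\le4e^{-t^2/R^2}\qquad\text{for all }t\ge0.$$
Let $w_x$ be the gradient of $\ell_x$, and let $y,y'$ be independent points from $\nu$. Then $\mathbf P(|(w_x,y-y')|\ge t)\le8e^{-t^2/(4R^2)}$. Integration gives
$$\mathbb E\exp\big((w_x,y-y')^2/(36R^2)\big)\le2.$$

Choose $\Lambda>0$ with $\nu\{x:|w_x|>\Lambda\}\le e^{-d}$, and put
$$W=\{w:|w|\le\Lambda,\ \mathbb Ee^{(w,y-y')^2}\le2\}.$$
This is a symmetric convex body, since $\Omega$ is bounded. Let $\|\cdot\|$ be the norm with dual unit ball $W$. The first requirement of (C) holds by construction.

For independent $x,x'$ from $\nu$, outside an event of probability $e^{-d}+4e^{-d/4}$ we have $w_x/(6R)\in W$ and $\ell_x(x')<\sqrt d/2$. In that case
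$$\|x-x'\|\ge\frac{\ell_x(x)-\ell_x(x')}{6R}>\frac{\sqrt{\delta n}}{12R}.$$
This is the second requirement, with a smaller constant.

**(C) ⇒ (D).** Move the origin to the mean of $\nu=\mu(\,\cdot\mid\Omega)$. This does not change $\sum\beta_ix_i$ for $\beta\in\Sigma_M$. By Jensen's inequality, a sample from $\nu$ satisfies (5). By Proposition 1(ii), it satisfies (6) with
$$m=n,\qquad\rho=\delta/(8t^2),\qquad\theta=\delta/32,\qquad\text{where }t=32C_0/\delta.\tag{9}$$
Proposition 2(a) now gives (D) for $\nu$, with a smaller constant. A sample of size $M\le e^{\delta n/2}$ from $\mu$ lies in $\Omega$ with probability at least $1-e^{-\delta n/2}$. Conditionally on this event it is a sample from $\nu$. Thus (D) holds for $\mu$.

**(D) ⇒ (A).** Put $m=\lfloor\delta n/2\rfloor$. If $\omega(T(\mathcal K))^2\le\delta n$, then $p(\mu,\mathcal K)\ge1-e^{-\delta n}$ by (1). Otherwise $p(\gamma_m,\mathcal K)\le4e^{-cm}$ by (F6). Since $p(\gamma_m,\mathcal K)$ is non-decreasing in $m$, Definition 2 holds in both cases with a smaller constant. ∎

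The errors of a legacy system need not form a random subset of the data. The following corollary allows them to be chosen after the sample has been seen.

**Corollary 1.** *Let $(\mu_n)$ be essentially high-dimensional. There is $\delta>0$ such that, for large $n$ and $k\ln(eM/k)\le\delta n$, the following hold with probability at least $1-e^{-\delta n}$ for an i.i.d. sample of size $M$.*

*(i) The sample is $k$-neighbourly.*

*(ii) For every group of $k$ sample points, some $\delta n$-quiet function equals $\sqrt{\delta n/k}$ on the whole group.*

*Proof.* Use the origin and the parameters (9) from the proof of (C) ⇒ (D). Since $\ln M\le k\ln(eM/k)$, we may again replace $\mu$ by $\nu$. By Proposition 2(b), $\|\sum\beta_ix_i\|\ge\rho\sqrt n/2$ on $T_k$, outside an event of exponentially small probability. Lemma 1 gives (i).

If $\beta$ is supported on a group of size $k$, then $|\sum\beta_i|\le\sqrt k|\beta|$. Hence the functional
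$$\sum\beta_ix_i\ \mapsto\ \frac\rho2\sqrt{\frac nk}\,\sum\beta_i$$
is well defined on the span of the group and has norm at most one. Extend it to $w$ with $\|w\|_*\le1$. By (5),
$$\mu\{y:|(w,y)|\ge u\}\le2e^{-u^2}+\mu(\Omega^c).\tag{10}$$
Now (ii) follows from (2), after decreasing $\delta$ and multiplying the function by a factor at most one. ∎

With its threshold at half the value on the group, the corrector in (ii) has false alarm probability at most $2e^{-\delta n/(4k)}$ on new data. The number of errors in (i) is of the same order as for Gaussian samples [3].

## 5. Stochastic separation by Fisher's linear discriminant

For randomly perturbed data, Gorban et al. [1] computed Fisher's discriminant of each point from the centre of its cluster. A suitable set of centres exists for every essentially high-dimensional distribution. It depends only on the distribution, and is fixed before any errors are seen.

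**Theorem 2.** *A family $(\mu_n)$ is essentially high-dimensional if and only if, for every $\varepsilon>0$, there is $\delta>0$ with the following property. For large $n$ there exist an inner product $\langle\cdot,\cdot\rangle$, a point $a$, a Borel set $G$ with $\mu_n(G)\ge1-e^{-\delta n}$, and a Borel map $x\mapsto z(x)$ with at most $e^{\varepsilon n}$ values, such that for every $x\in G$ and $z=z(x)$,*
$$\langle x-z,x-z\rangle\ge\sqrt{\delta n},\qquad\langle x-z,z-a\rangle\ge0,\qquad y\mapsto\langle x-z,y-a\rangle\text{ is }\delta n\text{-quiet}.\tag{11}$$
*In that case Fisher's inequality with centre $z$ holds at every threshold $0<\alpha\le1$:*
$$\mu_n\{y:\langle x-z,y-z\rangle>\alpha\langle x-z,x-z\rangle\}\le2e^{-\alpha^2\delta n}.$$

*Proof.* Assume (11), and put $\ell_x(y)=\langle x-z,y-a\rangle$. Then $\langle x-z,y-z\rangle\le\ell_x(y)$ for all $y$. This gives the last assertion. Taking $y=x$ gives (B).

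Conversely, assume (C) with constant $\delta\le1$. We may suppose that $\varepsilon\le\delta/8$. Let $a$ be the mean of $\nu=\mu_n(\,\cdot\mid\Omega)$, and move it to the origin. Use regular coordinates for the unit ball $K$ of the norm. By (5) and a $1/2$-net of $K^\circ$,
$$\nu(\|x\|>4\sqrt n)\le2\cdot5^ne^{-4n}\le e^{-n}.$$

Put $s=2C_0/\varepsilon$. By (F3),
$$\mathcal N(K,s^2K^\circ)\le\mathcal N(K,s\mathbb B_n)\,\mathcal N(\mathbb B_n,sK^\circ)\le e^{\varepsilon n}.$$
Cover $4\sqrt nK$ by at most $e^{\varepsilon n}$ translates $S_j$ of $4s^2\sqrt nK^\circ$. Let $z_j$ be the point of $S_j$ nearest to the origin in the Euclidean norm. Put $z(x)=z_j$ for the first $j$ with $x\in S_j$.

Convexity of $S_j$ gives $(x-z,z)\ge0$. Also $\|x-z\|_*\le L$, where $L=8s^2\sqrt n$. By (10) and (2), the function $y\mapsto(x-z,y)/(2L)$ is $(\delta n/4)$-quiet.

Let $t=32C_0/\delta$. By Proposition 1(i), the balls of radius $\delta\sqrt n/(2t)$ about the points $z_j$ have total $\nu$-measure at most $e^{\varepsilon n-\delta n/4}\le e^{-\delta n/8}$. Let $G$ be the part of $4\sqrt nK$ outside these balls. Its complement has exponentially small $\mu_n$-measure. For the inner product $\langle\cdot,\cdot\rangle=(\cdot,\cdot)/(2L)$ and $x\in G$,
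$$\langle x-z,x-z\rangle\ge\frac{\delta^2\sqrt n}{64t^2s^2}.$$
Thus (11) holds with a smaller constant. ∎

Fisher's inequality alone, without the quietness condition, is not sufficient.

**Example 1.** Let $n=2m$. With equal probabilities, draw one of
$$x=(\sigma,0),\qquad x=m\big(\tfrac34v,u\big).$$
Here $\sigma$ is uniform on $\{-1,1\}^m$, $v$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$, and $u$ is independent of $v$ and uniform on $\mathbb S^{m-1}$.

The inequality $(x,y)\le0.8(x,x)$ always holds for points of different types. For points of the same type it can fail only if $(\sigma,\sigma')>0.8m$ or $(u,u')>11/16$. Both events are exponentially rare. Hence samples of size $e^{cn}$ are Fisher-separable with probability tending to one.

Now let $M\ge n^3$. With probability tending to one, each value of $v$ occurs at least $n^2/4$ times. By Wendel's formula [23], the corresponding vectors $u$ then contain the origin in their convex hull, for all $v$, with probability tending to one. So the hull of the points of the second type contains
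$$\{(b,0):|b|_1\le3m/4\}.$$
The midpoint of two typical points of the first type has $\ell_1$ norm close to $m/2$, and lies in this set. No hyperplane cuts such a pair off from the rest of the sample.

## 6. Log-concave and product distributions

Condition (B) can be checked directly for the two best-studied classes.

**Corollary 2.** *Every family of distributions with log-concave densities is essentially high-dimensional, with a universal constant.*

*Proof.* We may assume that $x$ is isotropic. Put
$$h_p(w)=(\mathbb E|(w,x)|^p)^{1/p},\qquad W=\{w:h_p(w)\le\sqrt p\text{ for }1\le p\le n\}.$$
We first show that $\operatorname{vol}(W)\ge(c/\sqrt n)^n$, repeating the argument given in [19] for convex bodies.

By the slicing theorem of Klartag and Lehec [24], the density of $x$ is at most $C^n$. Hence $(\mathbb E|x|^{-p})^{-1/p}\asymp\sqrt n$ for $1\le p\le n/2$, where $\asymp$ means equality up to universal factors. Let $\sigma$ be the uniform probability measure on the sphere. For integers $p$ in this range, Paouris's formula [25] gives
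$$\Big(\int h_p^{-p}\,d\sigma\Big)^{-1/p}\asymp\sqrt{p/n}\,(\mathbb E|x|^{-p})^{-1/p}\asymp\sqrt p.$$
Log-concavity also gives $h_{2p}\le Ch_p$. The Paley–Zygmund inequality for $h_p^{-p}$ therefore yields $\sigma(h_p\le C\sqrt p)\ge e^{-Cp}$ for integers $p\le n/4$. Consequently $\gamma_n(h_p\le C\sqrt{pn})\ge e^{-Cp}$.

By Royen's theorem [26], symmetric convex sets are positively correlated under $\gamma_n$. Intersecting over dyadic $p$ gives $\gamma_n(C\sqrt nW)\ge e^{-Cn}$. The volume bound follows.

By Santaló's inequality, $\operatorname{vol}(W^\circ)\le(C/\sqrt n)^n$. The density bound then gives $\mathbf P(x\in c\sqrt nW^\circ)\le e^{-n}$ for small $c$. For every other $x$, choose the first rational $w\in W$ with $(w,x)>c\sqrt n$. Markov's inequality with $p=t^2$ gives $\mu_n\{y:|(w,y)|\ge et\}\le e^{-t^2}$ for $1\le t\le\sqrt n$. By (2), the rule $\ell_x=(w,\cdot)/(2e)$ satisfies (B). ∎

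**Corollary 3.** *Let $\mu_n$ be the law of $n$ independent copies of a random variable $\xi$. Then $(\mu_n)$ is essentially high-dimensional if and only if $\xi$ is not constant and $\mathbb Ee^{\lambda|\xi|}<\infty$ for some $\lambda>0$.*

*Proof.* For sufficiency, centre $\xi$ and put $\ell_x(y)=bn^{-1/2}\sum\operatorname{sign}(x_i)y_i$. For small $b>0$, this function is $n$-quiet by Bernstein's inequality. Outside an exponentially rare event, $\ell_x(x)\ge\frac12b\sqrt n\,\mathbb E|\xi|$. This is (B).

Conversely, assume (B). Clearly $\xi$ is not constant. Put $\zeta=|\xi-\xi'|$ and
$$t_j=\min\{t\ge0:\mathbf P(\zeta>t)\le e^{-\delta j/2}\}.$$
Let $w$ be the gradient of a $\delta n$-quiet function. The coordinates of $y-y'$ are independent and symmetric, so for every $i$ and large $n$,
$$\mathbf P(|w_i|\zeta\ge2\sqrt{\delta n})\le2\,\mathbf P(|(w,y-y')|\ge2\sqrt{\delta n})\le8e^{-\delta n}<\mathbf P(\zeta\ge t_n).$$
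Hence $|w_i|t_n\le2\sqrt{\delta n}$. With probability tending to one, $\ell_x(x)-\ell_x(x')\ge\sqrt{\delta n}/2$, and then $|x-x'|_1\ge t_n/4$.

If $\xi$ has no exponential moment, the sequence $t_n/n$ is unbounded. Let $n$ run through the indices at which it attains a new maximum. Then $nt_j/t_n\le j$ for $j\le n$, and dominated convergence gives
$$\frac n{t_n}\,\mathbb E\big[\zeta\mathbf 1_{\{\zeta\le t_n\}}\big]\le\sum_{j=1}^ne^{-\delta(j-1)/2}\,\frac{nt_j}{t_n}\to0.$$
Also $n\mathbf P(\zeta>t_n)\to0$. Thus $|x-x'|_1/t_n\to0$ in probability along these indices, a contradiction. ∎

## 7. Separability dimension and not identically distributed data

The dimension of the data may be far below that of the data space. For bounded data, the latter can be removed from the estimates altogether.

**Theorem 3.** *Let $x_1,\dots,x_M$ be independent points of $\mathbb B_n$. Suppose that, for some $0<r\le2$ and $d>0$,*
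$$\mathbf P(|x_i-x_i'|\le r)\le e^{-d}\qquad\text{for all }i.$$
*Assume one of the following:*

*(a) the points are identically distributed, $T\subset\Sigma_M$ is closed, and $\omega(T)^2\le cr^2d$;*

*(b) $T=T_k$ and $k\ln(eM/k)\le cr^2d$.*

*Then, with probability at least $1-Ce^{-cd}$, we have $|\sum\beta_ix_i|\ge cr$ for all $\beta\in T$. In case (b), every group of at most $k$ points is then separated from the others with margin $cr/\sqrt k$.*

*Proof.* We may assume that $d$ is large. Let $m=\lceil d\rceil$, and let $\Gamma$ be an independent $m\times n$ standard Gaussian matrix. For fixed $\Gamma$, put $y_i=\Gamma x_i$ and
$$\psi(w)=\inf\Big\{t>0:\frac1M\sum_i\mathbb Ee^{(w,y_i)^2/t^2}\le2\Big\},\qquad\|w\|_*=\max\{|w|,\psi(w)\}.$$
Let $\|\cdot\|$ be the norm with this dual, and $K$ its unit ball. Then (5) holds, and $\|z\|\le|z|$ for all $z$. Call $\Gamma$ *good* if
$$\mathbf P\big(|y_i-y_i'|\le r\sqrt m/10\ \big|\ \Gamma\big)\le e^{-d/2}\ \text{ for all }i,\qquad\omega(K)\le30\sqrt m.\tag{12}$$

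The probability in (12) has mean at most
$$e^{-d}+\gamma_m(|g|\le\sqrt m/10)\le e^{-d}+(\sqrt e/10)^m\le2e^{-d}.$$
In case (a) there is only one distribution to check. In case (b), $M\le e^{d/4}$ if $c$ is small. By Markov's inequality, the first condition in (12) fails with probability at most $1/10$.

For a unit vector $w$, put $J=M^{-1}\sum_i\mathbb E[e^{(w,y_i)^2/4}\mid\Gamma]\ge1$. Jensen's inequality and $J^{1/J}<2$ give $\|w\|_*\le2\sqrt J$. Since $|x_i|\le1$, we have $\mathbb E_\Gamma J\le\sqrt2$. Therefore
$$\mathbb E_\Gamma\,\omega(K)=\mathbb E_\Gamma\mathbb E_g\|g\|_*\le3\sqrt m.$$
The second condition thus also fails with probability at most $1/10$. So $\Gamma$ is good with probability at least $4/5$.

Fix a good $\Gamma$. By (F1), $\mathcal N(K,t\mathbb B_m)\le e^{d/16}$ for a universal $t\ge1$. By Lemma 2, for every unit $\beta$ the sum $\sum\beta_iy_i$ lies in a given ball of radius $r\sqrt m/40$ with probability at most $2e^{-d/8}$. Hence (6) holds with $\rho=r/(40t)$ and $\theta=1/32$. By Proposition 2, the event
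$$\Big\|\Gamma\sum\beta_ix_i\Big\|\le\rho\sqrt m/2\quad\text{for some }\beta\in T\tag{13}$$
has conditional probability at most $3e^{-m/64}$.

Now fix instead a sample for which some $z=\sum\beta_ix_i$, $\beta\in T$, has $|z|\le\rho/4$. With probability at least $3/4$ we have $|\Gamma z|\le2\sqrt m|z|$. So, with probability at least $1/2$, the matrix $\Gamma$ is good and (13) holds. By Fubini's theorem, such samples have probability at most $6e^{-m/64}$. The margin follows from Lemma 1. ∎

**Remark 1.** The hypothesis is necessary for separation with a margin. If $2N$ i.i.d. points are pairwise more than $r$ apart with probability at least $1/2$, then $\mathbf P(|x-x'|\le r)\le1/N$, by considering $N$ disjoint pairs. For bounded data, exponential separability of single points with a fixed margin therefore implies essential high-dimensionality.

**Remark 2.** The factor $r^2$ cannot be improved. Let $r\le1/2$, and let $x$ be uniform on the sphere of radius $r$ or of radius $1$, with equal probabilities. The hypothesis holds at radius $r/2$ with $d=cn$. For $n^2\le M\le e^{cn}$, the hull of the long vectors contains $c\sqrt{(\ln M)/n}\,\mathbb B_n$ with high probability (a standard estimate, cf. [27]). The centroid of $k$ short vectors has mean square length $r^2/k$. Neighbourliness therefore fails once $k\ln M\ge Cr^2n$.

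**Example 2 (SmAC).** For independent points, the SmAC condition of [1] reads $\mathbf P(x_i\in\mathbb B_n\setminus S)\ge1-C_1B^n$ for every convex $S$ with $\operatorname{vol}(S)\le A^n\operatorname{vol}(\mathbb B_n)$, where $B<1$. Condition each point on $\mathbb B_n$, and take for $S$ a ball of radius $A$. For large $n$, Theorem 3 applies with $r=A$ and $d=\frac12n\ln(1/B)$. With probability tending to one, the sample is $k$-neighbourly whenever
$$k\ln(eM/k)\le cA^2n\ln(1/B).$$
The points need not be identically distributed. Part (a) gives condition (D), so every SmAC family of distributions is essentially high-dimensional. The separation theorem of [1] concerns $k=1$.

**Example 3 (Randomly perturbed data).** Take arbitrary points of $(1-\varepsilon)\mathbb B_n$ and add independent vectors uniform in $\varepsilon\mathbb B_n$. Theorem 3(b) applies with $r=\varepsilon/2$ and $d=n\ln2$. With probability at least $1-Ce^{-cn}$, every group of $k$ errors can be corrected by one hyperplane, provided that $k\ln(eM/k)\le c\varepsilon^2n$.

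**Example 4 (Fisher separability dimension).** For data on the unit sphere, let $\bar p=\mathbf P((x,x')\ge\alpha)$, where $0<\alpha<1$. In [1, 28] this pairwise statistic is converted into an effective dimension by comparison with uniform distributions on spheres. Theorem 3 applies with $r^2=2(1-\alpha)$ and $d=\ln(1/\bar p)$. With probability at least $1-C\bar p^{\,c}$, an i.i.d. sample solves any given task with
$$\omega(T(\mathcal K))^2\le c(1-\alpha)\ln(1/\bar p).$$
Thus the dimension measured on pairs gives a guarantee for all separation tasks, up to a factor depending only on $\alpha$.

## 8. Clusters: an inverse separation theorem

Gorban et al. [1] recommended clustering the data and then applying stochastic separation within each cluster. Suitable clusters exist whenever single points are exponentially separable with a two-sided threshold.

**Theorem 4.** *Let $0<\alpha<1$ and $0<\delta\le1$. Suppose that, for large $n$, an i.i.d. sample of size $2\lceil e^{\delta n}\rceil$ from $\mu_n$ has the following property with probability at least $1/2$: for each $i$, some affine $\ell$ satisfies $\ell(x_i)=1$ and $|\ell(x_j)|\le\alpha$ for all $j\ne i$.*

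*Let $0<\varepsilon\le\delta/64$. Then there is $r=r(\alpha,\delta,\varepsilon)>0$ such that, for large $n$ and after a linear change of coordinates, there exist at most $e^{\varepsilon n}$ disjoint Borel sets with these properties:*

- *their total $\mu_n$-measure is at least $1-2e^{-\varepsilon n}$;*
- *each of them lies in a ball of radius one;*
- *the conditional distribution on each of them satisfies $\mathbf P(|x-x'|\le r)\le e^{-\delta n/32}$.*

*In particular, these conditional distributions are essentially high-dimensional, with a common constant.*

*Proof.* Put $N=\lceil e^{\delta n}\rceil$, and let $Y$ be one half of the sample. Define $G(Y)$ by (3), with the maximum norm and $s=\alpha^{-1/2}$. The hypothesis gives $\mathbb E\,\mu_n(G(Y))^N\ge1/2$. Hence $\mu_n(G(Y))^N\ge1/4$ with probability at least $1/3$.

By (F5), there is a representative $Y$ with $\mu_n(G(Y))\ge1-2/N$. Its rule satisfies $\ell_x(x)>s$ and
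$$\mu_n(|\ell_x|\ge1)\le C\sqrt{n/N}\le e^{-\delta n/3}.$$
Lemma 3, with $\delta/3$, gives $R$ and a bounded set $\Omega$ of measure at least $1-e^{-\delta n/15}$. Let $\nu=\mu_n(\,\cdot\mid\Omega)$, and let $w_x$ be the gradient of $\ell_x$.

Choose $\eta>0$ with $\nu\{x:\eta|w_x|>R\}\le e^{-\delta n}$. Take the norm with unit ball
$$K=\overline{\operatorname{conv}}(\Omega-\Omega)+\eta\mathbb B_n.$$
If $x\in\Omega$ and $\eta|w_x|\le R$, then $\|w_x\|_*\le3R$. Therefore independent points from $\nu$ satisfy
$$\mathbf P\Big(\|x-x'\|\le\frac{s-1}{3R}\Big)\le2e^{-\delta n/3}+e^{-\delta n}\le e^{-\delta n/4}.$$
Pass to regular coordinates for $K$. By Proposition 1(i), all balls of some radius $r_0=r_0(\alpha,\delta)>0$ have $\nu$-measure at most $e^{-\delta n/16}$.

The set $\Omega$ lies in a translate of $K$. By (F3), it can be divided into at most $e^{\varepsilon n}$ Borel pieces, each inside a ball of radius $C_0/\varepsilon$. Discard the pieces of $\nu$-measure below $e^{-2\varepsilon n}$. Their total measure is at most $e^{-\varepsilon n}$.

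On each remaining piece, a ball of radius $r_0$ has conditional probability at most $e^{2\varepsilon n-\delta n/16}\le e^{-\delta n/32}$. Rescaling by $\varepsilon/C_0$ gives the three properties. The last assertion follows from Theorem 3(a) and Theorem 1. ∎

**Remark 3.** The bound on $|\ell(x_j)|$ cannot be replaced by a bound on $\ell(x_j)$. Consider the planar points $(t,t^2)$ with $t=2,4,8,\dots$. The function $\ell(u,v)=(2tu-v)/t^2$ equals $1$ at $(t,t^2)$ and is at most $3/4$ at all the others. Arbitrarily large sets in the plane thus have the one-sided property.

## 9. Summary

- A distribution has the linear separability properties of a Gaussian distribution of proportional dimension exactly when one random error admits a quiet corrector (Theorem 1). No regularity of the distribution is assumed.
- For every such distribution, one hyperplane corrects any $k$ errors among $M$ points when $k\ln(eM/k)\le\delta n$ (Corollary 1).
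- The correctors of single errors can be chosen as Fisher's discriminants with fixed centres (Theorem 2). Exponential Fisher separability by itself does not guarantee the correction of two errors (Example 1).
- The class contains all SmAC and all log-concave distributions. A non-degenerate i.i.d. product belongs to it exactly when its coordinates have an exponential moment.
- For bounded independent data, a pairwise small-ball probability controls the separation of groups, in any ambient dimension (Theorem 3).
- Exponential separability with a two-sided threshold forces a decomposition into essentially high-dimensional clusters (Theorem 4).

## 10. Conclusion and outlook

Essential high-dimensionality is defined through all separation tasks on exponentially large samples. By Theorem 1 it is decided by two independent points. This answers the characterisation question of [1] and the qualitative form of the question of Donoho and Tanner.

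The comparison with the Gaussian distribution holds up to a constant factor in the dimension. It does not locate the exact phase transition curves. Theorems 2 and 4 are existence statements, and the constant $\delta$ in Theorem 2 may be much smaller than $\varepsilon$. We have not determined the smallest possible dictionary of centres, or how to learn it from data. Extension of the results for groups of errors to dependent data streams is a further problem.
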